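# Your Regularized Policy is Robust on a Single Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy regularization is known to protect the *expected* return against a set of adversarial reward perturbations. We determine how well it protects the *realized* return, against an adaptive adversary with the same feasible set and for every continuous convex regularizer. In deterministic environments, confidence $1-\delta$ costs at most $\Psi\big((1-\gamma)\log\frac1\delta\big)$ in normalized return, where $\Psi$ is an explicit function determined by the regularizer. No policy improves on this by more than a universal constant, even in one-state problems and even if it observes all past perturbations. In stochastic environments the guarantee holds up to mean-zero transition noise that the adversary cannot influence. For $\alpha$-divergences, the unnormalized cost is bounded independently of the horizon when $\alpha\ge1$, grows as its $(1-\alpha)$-th power when $0<\alpha<1$, and is infinite when $\alpha\le0$. We also extend the identity between robust and regularized objectives to every level of entropic risk aversion.

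## 1 Introduction

Robustness is a standard justification for regularizing a policy in reinforcement learning (RL). Building on Ortega & Lee (2014), Husain et al. (2021), Derman et al. (2021) and Eysenbach & Levine (2022), Brekelmans et al. (2022, Prop. 1) associate to a KL or $\alpha$-divergence regularizer $\Omega$ a feasible set $\mathcal R$ of reward perturbations. The optimal regularized value then satisfies

$$
\mathcal{RL}_\Omega(r)=\max_{\pi}\ \inf_{d_t\in\mathcal R}\ (1-\gamma)\,\mathbb E[Z],
\qquad Z=\sum_{t\ge0}\gamma^t\big(r(s_t,a_t)-d_t(a_t)\big). \tag{1}
$$

Moreover, every policy earns at least its regularized value in expectation against every feasible perturbation.

An agent that is deployed once receives $Z$ rather than its mean. The difference matters here because $\mathcal R$ is unbounded. The adversary can pay for penalties on likely actions with a large bonus on an action that is almost never taken.

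In this work we strengthen (1) to statements of the form

$$
\Pr\Big[(1-\gamma)Z\ \ge\ \mathcal{RL}_\Omega(r)-\varepsilon\Big]\ \ge\ 1-\delta
\qquad\text{for every adaptive adversary}, \tag{2}
$$

and find the smallest possible $\varepsilon$ up to a universal constant. Our contributions are the following.

- We prove a guarantee along the trajectory for every policy, every MDP and every continuous convex regularizer (Theorem 1). In deterministic MDPs it gives (2) for any $\varepsilon>\Psi((1-\gamma)\log\frac1\delta)$. The policy is stationary and optimal for a modified regularizer, the *mixable hull* of $\Omega$.
- We show that this is optimal within a factor of 100 for all regularizers, action sets, discount factors and $\delta\le1/16$. We also find the exact long-horizon limit of the unnormalized cost (Theorem 2).
- We extend (1) to an exact identity for entropic risk in every MDP, and find the risk level up to which $\Omega$ needs no modification (Theorem 3). Eq. (1) is its risk-neutral limit.
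- We show that the $\alpha$-divergences, which all satisfy (1), fall into three regimes with respect to (2) (Proposition 3).

| | Regularizer | Reward adversary | Criterion |
|---|---|---|---|
| Eysenbach & Levine (2022) | Shannon entropy | yes | mean |
| Husain et al. (2021), Derman et al. (2021) | convex | yes | mean |
| Brekelmans et al. (2022) | convex, $\alpha$-divergences | yes | mean |
| Gadot et al. (2024), Ashlag et al. (2025) | occupancy norm or entropy | yes | mean |
| Liu et al. (2026) | strongly convex | yes, modulo shaping | mean |
| Ito & Kashima (2024) | log-probability, Rényi entropy | no | entropic risk |
| This paper | continuous convex | yes, adaptive | quantiles, entropic risk |

*Table 1: Equivalences and guarantees in related work.*

## 2 Preliminaries

**Notation.** The state set $\mathcal S$ and action set $\mathcal A$ are finite, with $|\mathcal A|\ge2$. We write $\Delta$ for the simplex over $\mathcal A$, $H$ for Shannon entropy, and $\operatorname{cav}F$ for the least concave majorant of $F$ on $\Delta$. Exponentials and logarithms of vectors act coordinatewise. Sums weighted by $\pi$ run over its support.

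### 2.1 Convex Conjugate and Feasible Set

A *regularizer* is a continuous convex function $\Omega:\Delta\to\mathbb R$, with the regularization strength absorbed into it. Its conjugate

$$\Omega^*(Q)=\max_{\pi\in\Delta}\ \langle\pi,Q\rangle-\Omega(\pi)$$

is convex and nondecreasing, and $\Omega^*(Q+x)=\Omega^*(Q)+x$ for scalars $x$. The feasible set in a state is

$$
\mathcal R=\{d\in\mathbb R^{\mathcal A}:\Omega^*(d)\le0\}
=\{d:\langle\pi,d\rangle\le\Omega(\pi)\text{ for all }\pi\}.
$$

It is closed, convex and downward closed, and its elements satisfy $d\le\max\Omega$. Biconjugacy gives $\Omega(\pi)=\sup_{d\in\mathcal R}\langle\pi,d\rangle$.

The main example is the $\alpha$-divergence to a reference $\pi_0$ of full support,

$$
\Omega(\pi)=\frac{1-\sum_a\pi_0(a)^{1-\alpha}\pi(a)^\alpha}{\beta\,\alpha(1-\alpha)}. \tag{3}
$$

At $\alpha=1$ this is $\frac1\beta\mathrm{KL}(\pi\|\pi_0)$, and $\mathcal R$ is given by the constraint $\sum_a\pi_0(a)e^{\beta d(a)}\le1$ of Brekelmans et al.

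### 2.2 Regularized MDPs and Adaptive Adversaries

An MDP has reward $r$, transition kernel $P$, a law for the initial state $s_0$, and discount $\gamma\in(0,1)$. It is *deterministic* if $s_0$ and all transitions are deterministic. The regularized value function solves

$$V(s)=\Omega^*\big(r(s,\cdot)+\gamma PV(s,\cdot)\big)$$

(Geist et al., 2019), and $\mathcal{RL}_\Omega(r)=(1-\gamma)\mathbb E V(s_0)$.

At time $t$ the agent chooses $\pi_t\in\Delta$, knowing $s_t$ and all past states, actions and perturbations. The adversary sees this history and $\pi_t$, and chooses $d_t\in\mathcal R$, possibly at random. Then $a_t\sim\pi_t$ is drawn with fresh randomness. The return $Z$ in (1) takes values in $(-\infty,\infty]$. A fixed perturbed reward function is the special case $d_t=\Delta r(\cdot,s_t)$.

We use one $\Omega$ in all states to simplify notation. The proofs of Theorem 1 and of identity (9) apply unchanged to state-dependent regularizers, with the gap $g$ below maximized over states.

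## 3 Adversarial Interpretation on a Single Trajectory

### 3.1 The Mixable Hull

For $\theta>0$ and a finitely supported distribution $\nu$ on $\mathcal R$, define

$$
m_\theta(\nu)=\tfrac1\theta\log\mathbb E_{d\sim\nu}\,e^{\theta d},
\qquad
\Omega_\theta(\pi)=\sup_\nu\ \langle\pi,m_\theta(\nu)\rangle .
$$

We call $\Omega_\theta$ the *mixable hull* of $\Omega$, after Vovk's (1998) notion of mixability. Our results are stated in terms of

$$
g(\theta)=\sup_\pi\big[\Omega_\theta(\pi)-\Omega(\pi)\big]=\sup_\nu\Omega^*(m_\theta(\nu)),
\qquad
\Psi(c)=\inf_{\theta>0}\Big[g(\theta)+\frac c\theta\Big], \tag{4}
$$

and the threshold $\theta_*=\sup\{\theta\ge0:\theta\Omega+H\text{ is concave}\}$.

**Proposition 1.** *The hull $\Omega_\theta$ is a regularizer, and*

$$\Omega_\theta=\operatorname{cav}(\Omega+H/\theta)-H/\theta. \tag{5}$$

*The gap $g$ is nonnegative and nondecreasing, tends to $0$ as $\theta\downarrow0$, and vanishes exactly when $\theta\le\theta_*$.*

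The hull assigns to each policy a perturbation that is worst-case in the sense of exponential moments.

**Proposition 2.** *For each $\theta>0$ and $\pi\in\Delta$ there is a vector $d^\theta_\pi$, defined on the support of $\pi$, with $\langle\pi,d^\theta_\pi\rangle=\Omega_\theta(\pi)$ and*

$$
\sum_a\pi(a)\,e^{\theta(d(a)-d^\theta_\pi(a))}\le1\qquad\text{for all }d\in\mathcal R. \tag{6}
$$

*If $\pi$ attains the maximum in $\Omega_\theta^*(Q)$, then $d^\theta_\pi=Q-\Omega_\theta^*(Q)$ on its support.*

See App. A for both proofs. For $\theta\le\theta_*$, the vector $d_\pi^\theta$ is the worst-case perturbation $\Delta r_\pi$ of Brekelmans et al. whenever the latter is finite. This follows by taking $Q=\Delta r_\pi$.

### 3.2 Robustness with High Probability

From here on, $\delta\in(0,1)$ and $c=(1-\gamma)\log\frac1\delta$.

**Theorem 1.** *Fix an MDP, a regularizer, an adversary and $\theta>0$.*

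*(a) For every policy, with probability at least $1-\delta$, simultaneously for all $T$,*

$$
\sum_{t<T}\gamma^t\big(r(s_t,a_t)-d_t(a_t)\big)\ \ge\
\sum_{t<T}\gamma^t\big(r(s_t,a_t)-d^\theta_{\pi_t}(a_t)\big)-\frac{\log(1/\delta)}\theta. \tag{7}
$$

*(b) Let $V^\theta$ be the value function for the regularizer $\Omega_\theta$, and let the agent follow a stationary greedy policy for it. With probability at least $1-\delta$,*

$$
(1-\gamma)Z\ \ge\ \mathcal{RL}_\Omega(r)-g(\theta)-\frac c\theta+(1-\gamma)N, \tag{8}
$$

*where*

$$N=V^\theta(s_0)-\mathbb EV^\theta(s_0)+\sum_{t\ge0}\gamma^{t+1}\big(V^\theta(s_{t+1})-PV^\theta(s_t,a_t)\big).$$

See App. B for the proof. The transition noise $N$ has mean zero and a law that does not depend on the adversary. It vanishes in deterministic MDPs, where optimizing $\theta$ gives (2) for every $\varepsilon>\Psi(c)$.

The sum on the right of (7) has expectation within $g(\theta)/(1-\gamma)$ of the policy's $T$-step regularized value. When $\theta\le\theta_*$ the two are equal. In that case, the generalization guarantee of Brekelmans et al. holds with the expectations removed, at an additive cost independent of the horizon.

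### 3.3 Optimality of the Guarantee

Let $\varepsilon_*(\gamma,\delta)$ be the infimum of all $\varepsilon\ge0$ such that every deterministic MDP with discount $\gamma$ has a policy satisfying (2).

**Theorem 2.** *Let $\Omega$ be any regularizer.*

*(a) For all $\gamma\in(0,1)$ and $\delta\le1/16$,*

$$\frac{\Psi(c)}{100}\ \le\ \varepsilon_*(\gamma,\delta)\ \le\ \Psi(c).$$

*(b) For all $\delta\in(0,1)$,*

$$\lim_{\gamma\to1}\frac{\varepsilon_*(\gamma,\delta)}{1-\gamma}=\frac{\log(1/\delta)}{\theta_*}\in[0,\infty].$$

*Both lower bounds hold already for MDPs with one state.*

See App. C for the proof. The adversary draws independent perturbations from a distribution $\nu$ until the agent has lost a target amount, and then stops. The difficulty is that a nearly optimal $\nu$ in (4) may owe its value to very rare, very large penalties, which do not affect a quantile. Lemma 2 shows that uniform distributions on few points suffice, with constants independent of $|\mathcal A|$.

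### 3.4 Robustness = Regularization under Risk Aversion

Let $\mathcal E_\theta[X]=-\frac1\theta\log\mathbb Ee^{-\theta X}$ and $\theta_t=\theta\gamma^t$. Let $(V_t)_{t\ge0}$ be the unique bounded solution of

$$
Q_t(s,a)=r(s,a)+\gamma\,\mathcal E_{\theta_{t+1}}\big[V_{t+1}(s')\mid s,a\big],
\qquad V_t(s)=\Omega^*_{\theta_t}\big(Q_t(s,\cdot)\big).
$$

**Theorem 3.** *For every MDP, regularizer and $\theta>0$,*

$$
\max_{\text{policy}}\ \inf_{\text{adversary}}\mathcal E_\theta[Z]
=\max_{\text{policy}}\ \mathcal E_\theta\Big[\sum_{t\ge0}\gamma^t\big(r(s_t,a_t)-d^{\theta_t}_{\pi_t}(a_t)\big)\Big]
=\mathcal E_\theta[V_0(s_0)]. \tag{9}
$$

*A policy that is greedy in the recursion attains both maxima. Replacing every $\Omega_{\theta_t}$ by $\Omega$ in the recursion preserves the value in all MDPs if and only if $\theta\le\theta_*$.*

See App. D for the proof. As $\theta\downarrow0$, the recursion becomes the regularized Bellman equation and (9) becomes (1). For $\theta\le\theta_*$ and deterministic dynamics, the ordinary regularized policy is exactly maximin optimal for the risk-averse agent, with the same value as in (1).

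## 4 Examples

For $0<\alpha<1$, let

$$f(u)=\frac{u^\alpha-u}{1-\alpha}+u\log u,\qquad k_\alpha=\max_{[0,1]}f>0.$$

**Proposition 3.** *Let $\Omega$ be the $\alpha$-divergence (3), and let $p=\min_a\pi_0(a)$.*

*(a) If $\alpha=1$, then $\theta_*=\beta$ and $\Psi(c)=\min\{c,\log|\mathcal A|\}/\beta$.*

*(b) If $\alpha>1$, then $\beta p^{\alpha-1}\le\theta_*\le2^\alpha\beta p^{\alpha-1}$.*

*(c) If $0<\alpha<1$, then $\theta_*=0$. For $c\le k_\alpha\min\{\frac12,2k_\alpha\}$,*

$$\frac14\cdot\frac{k_\alpha^{1-\alpha}c^\alpha}{\alpha\beta}\ \le\ \Psi(c)\ \le\ 2\cdot\frac{k_\alpha^{1-\alpha}c^\alpha}{\alpha\beta}.$$

*(d) If $\alpha\le0$, then $\Omega$ is infinite on the boundary of $\Delta$, and we define $\mathcal R$ by the same inequalities. For every MDP, policy and $M$, some adversary achieves $\Pr[Z\le-M]\ge1-1/|\mathcal A|$.*

See App. E for the proof. With effective horizon $h=1/(1-\gamma)$, the optimal loss in unnormalized return is therefore as follows, for fixed $\delta\le1/16$ and $h\to\infty$.

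| Divergence | Loss at confidence $1-\delta$ |
|---|---|
| $\alpha>1$ | tends to $\log(1/\delta)/\theta_*$ |
| KL | tends to $\log(1/\delta)/\beta$ |
| $0<\alpha<1$ | $\Theta_\alpha\big(h^{1-\alpha}\log^\alpha(1/\delta)/\beta\big)$ |
| $\alpha\le0$ | infinite |

The constants for $0<\alpha\le1$ depend on neither $\pi_0$ nor $|\mathcal A|$. Brekelmans et al. observe that the robust set for $\alpha=-1$ has a wider boundary than for KL. By (d), no policy has any high-confidence guarantee over that set.

**The hull is needed.** Let $0<\alpha<1$, and let $\pi$ have full support with $\pi(b)=2\delta$. Consider the one-state MDP with

$$r(a)=\frac{1-(\pi_0(a)/\pi(a))^{1-\alpha}}{\beta(1-\alpha)}+(1-\alpha)\Omega(\pi).$$

This vector differs from $\nabla\Omega(\pi)$ by a constant and satisfies $\langle\pi,r\rangle=\Omega(\pi)$. So $\pi$ is optimal for $\Omega$, and $\Omega^*(r)=\mathcal{RL}_\Omega(r)=0$. Against $d_0=0$ and $d_t=r$ for $t\ge1$, the return is $r(a_0)$. As $\delta\to0$, the ordinary regularized policy thus loses order $\delta^{-(1-\alpha)}$ with probability $2\delta$. The loss in Theorem 1(b) is at most logarithmic in $1/\delta$.

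## 5 Discussion

### 5.1 Comparison with Robust and Risk-Sensitive RL

The reward robustness guarantees in Table 1 concern the mean. Ashlag et al. (2025) also show that entropy regularization can reduce conditional value at risk relative to the unregularized optimum. This is consistent with Theorem 1, whose benchmark is the regularized value and which accounts for transition noise separately.

Ito & Kashima (2024) solve a finite-horizon version of the middle problem in (9) for log-probability regularization, without an adversary. They observe that it reduces to maximum entropy control under deterministic dynamics. The decaying risk level $\theta\gamma^t$ is standard for discounted entropic risk (Hau et al., 2023).

### 5.2 Related Techniques

Several of our tools come from sequential prediction. The set $-\mathcal R$ is a superprediction set, and $-m_\theta(\nu)$ is a generalized prediction in the sense of Vovk (1998). The threshold $\theta_*$ is the mixability constant, characterized through curvature by van Erven et al. (2012).

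For mixable losses, (6) is the central condition of van Erven et al. (2015), who also study approximate versions. We prove it by the log-optimality argument of Bell & Cover (1980). For KL, Theorem 1(a) reduces to a likelihood ratio martingale bound related to the no-hypercompression inequality of Barron (1985).

The trade-off in (4) has the form of regret bounds based on the mixability gap (de Rooij et al., 2014). Envelopes like (5) appear in rational inattention (Caplin & Dean, 2013), and randomized opponents are standard in regret lower bounds (Haussler et al., 1998). Lemma 2 uses the digit tree of Knuth & Yao (1976), and is in the spirit of Kalton's (1984) comparison of convexity conditions.

### 5.3 Limitations

Theorem 2 is a worst case over reward functions, and its constant is not optimized. We make no optimality claim for the term $N$, and give no efficient algorithm for computing a general hull. Regularizers of the full occupancy measure are not covered.

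## 6 Conclusion

The reward robustness of regularized policies extends from the mean to the realized return, at a cost determined by how far $\theta\Omega+H$ is from being concave. For KL regularization, the usual policy already attains the optimal long-horizon cost. For a general regularizer, passing to the mixable hull gives a stationary policy whose guarantee is optimal up to a universal constant.

# Appendix

For the value of $\theta$ under discussion, write $\mathcal K=\{e^{\theta d}:d\in\mathcal R\}$. This set is bounded. Within the open positive orthant it is closed and downward closed.

## A Properties of the Mixable Hull

### A.1 Proof of Proposition 1

Point masses $\nu$ give $\Omega_\theta\ge\Omega$, and $d\le\max\Omega$ gives $\Omega_\theta\le\max\Omega$. As a supremum of linear functions, $\Omega_\theta$ is convex and lower semicontinuous. A finite convex function on a polytope is upper semicontinuous (Rockafellar, 1970, Thm. 10.2), so $\Omega_\theta$ is continuous.

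We claim that

$$
\Omega_\theta(\pi)=\sup\ \sum_zw_z\Big[\Omega(\pi_z)-\tfrac1\theta\mathrm{KL}(\pi_z\|\pi)\Big], \tag{10}
$$

where the supremum is over finite convex decompositions $\pi=\sum_zw_z\pi_z$.

For "$\le$", let $\nu$ put mass $\nu_z>0$ on $d_z$, and let $m=m_\theta(\nu)$. Then $\pi(a)\nu_ze^{\theta(d_z(a)-m(a))}$ is a law on pairs $(a,z)$ with first marginal $\pi$. Factor it as $w_z\pi_z(a)$. Taking logarithms and averaging gives

$$
\theta\langle\pi,m\rangle=\sum_zw_z\big[\theta\langle\pi_z,d_z\rangle-\mathrm{KL}(\pi_z\|\pi)\big]-\mathrm{KL}(w\|\nu).
$$

Now use $\langle\pi_z,d_z\rangle\le\Omega(\pi_z)$.

For "$\ge$", take a decomposition and any $d_z\in\mathcal R$. Let $\nu$ put mass $w_z$ on $d_z$, and let $m=m_\theta(\nu)$. The KL divergence from $w_z\pi_z(a)$ to $\pi(a)w_ze^{\theta(d_z(a)-m(a))}$ is nonnegative, so

$$
\theta\langle\pi,m\rangle\ge\sum_zw_z\big[\theta\langle\pi_z,d_z\rangle-\mathrm{KL}(\pi_z\|\pi)\big].
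$$

Taking the supremum over each $d_z$ proves (10).

Since $\sum_zw_z\mathrm{KL}(\pi_z\|\pi)=H(\pi)-\sum_zw_zH(\pi_z)$, (10) is equivalent to (5). So $g(\theta)=0$ exactly when $\theta\Omega+H$ is concave. The values $\theta\ge0$ for which it is concave form a closed interval containing $0$.

By Jensen's inequality, $m_\theta(\nu)$ is nondecreasing in $\theta$, and hence so is $g$. Finally, fix $\xi>0$. Uniform continuity and Pinsker's inequality give a constant $C>0$ with $\Omega(\pi')-\Omega(\pi)\le\xi+C\,\mathrm{KL}(\pi'\|\pi)$ for all $\pi,\pi'$. By (10), $g(\theta)\le\xi$ for $\theta\le1/C$. ∎

### A.2 Proof of Proposition 2

Let $\bar{\mathcal K}$ be the closed convex hull of $\mathcal K$, which is compact. The map $k\mapsto\langle\pi,\log k\rangle$ is continuous into $[-\infty,\infty)$. It therefore attains its supremum $\theta\Omega_\theta(\pi)$ over $\bar{\mathcal K}$ at some $k_\pi$. On the support of $\pi$, this maximizer is positive, and it is unique by strict concavity. Set $d^\theta_\pi=\frac1\theta\log k_\pi$ there.

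For $k\in\bar{\mathcal K}$, the derivative at $k_\pi$ in the direction $k-k_\pi$ is nonpositive. Thus $\sum_a\pi(a)k(a)/k_\pi(a)\le1$, which includes (6).

Let $\pi'$ have the same support as $\pi$. By Jensen's inequality,

$$
\Big\langle\pi',\log\frac{\pi k_{\pi'}}{\pi'k_\pi}\Big\rangle\le\log\sum_a\pi(a)\frac{k_{\pi'}(a)}{k_\pi(a)}\le0.
$$

Equivalently, $\Omega_\theta(\pi')\le\langle\pi',d^\theta_\pi\rangle+\frac1\theta\mathrm{KL}(\pi'\|\pi)$.

Suppose $\pi$ attains $v=\Omega^*_\theta(Q)$, and take $\pi'\propto\pi e^{\theta(Q-d_\pi^\theta)}$. Then

$$
v\ge\langle\pi',Q\rangle-\Omega_\theta(\pi')
\ge\tfrac1\theta\log\big\langle\pi,e^{\theta(Q-d^\theta_\pi)}\big\rangle
\ge\langle\pi,Q-d^\theta_\pi\rangle=v.
$$

The last inequality is Jensen's, and equality in it forces $Q-d^\theta_\pi=v$ on the support of $\pi$. ∎

## B Proof of Theorem 1

(a) Let $X_T=\sum_{t<T}\gamma^t(d_t-d^\theta_{\pi_t})(a_t)$. Condition on everything that precedes the draw of $a_t$. By concavity of $x\mapsto x^{\gamma^t}$ and (6),

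$$
\mathbb E\,e^{\theta\gamma^t(d_t-d^\theta_{\pi_t})(a_t)}\le\big\langle\pi_t,e^{\theta(d_t-d^\theta_{\pi_t})}\big\rangle^{\gamma^t}\le1.
$$

So $e^{\theta X_T}$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, it ever exceeds $1/\delta$ with probability at most $\delta$. This is (7).

(b) By Proposition 2, the greedy policy satisfies, almost surely,

$$r(s_t,a_t)-d^\theta_{\pi_t}(a_t)=V^\theta(s_t)-\gamma PV^\theta(s_t,a_t).$$

The discounted sum of the right side is $\mathbb EV^\theta(s_0)+N$. Since $\Omega_\theta^*\ge\Omega^*-g(\theta)$, iterating the Bellman operators gives $V^\theta\ge V-g(\theta)/(1-\gamma)$. Let $T\to\infty$ in (7) and multiply by $1-\gamma$. ∎

## C Proof of Theorem 2

### C.1 An Adversary that Stops When Ahead

**Lemma 1.** *Let $m=m_\theta(\nu)$ and suppose $\zeta=\Omega^*(m)\ge0$. Let $B$ bound $e^{\theta(d(a)-m(a))}$ over all $a$ and all $d$ in the support of $\nu$. Fix $u\in(0,1)$ and $x>0$, and let $T=\#\{t\ge0:\gamma^t\ge u\}$. Then $T\ge\max\{1,\frac{1-u}{1-\gamma}\}$. There are a one-state MDP with $\mathcal{RL}_\Omega(r)=0$ and an adversary against which every policy has*

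$$\Pr[Z\le-ux]\ \ge\ \frac{e^{-\theta x}-e^{-\theta T\zeta}}{B}.$$

*Proof.* We have $T\ge1$, and $1-u<1-\gamma^T\le T(1-\gamma)$.

Take $r=m-\zeta$. Then $\Omega^*(r)=0$, so $r\in\mathcal R$ and $\mathcal{RL}_\Omega(r)=0$. Draw $D_0,D_1,\ldots$ independently from $\nu$, and put

$$X_j=\sum_{t<j}(D_t-r)(a_t).$$

Let $\tau$ be the first $j\le T$ with $X_j\ge x$, or $T$ if there is none. The adversary plays

$$d_t=r+u\gamma^{-t}(D_t-r)\quad(t<\tau),\qquad d_t=r\quad(t\ge\tau).$$

These moves are feasible because $\mathcal R$ is convex and $u\gamma^{-t}\le1$ for $t<T$. They give $Z=-uX_\tau$.

Each $D_t$ is independent of the past and of $a_t$. Hence, whatever the policy,

$$M_j=e^{\theta(X_j-j\zeta)}=\prod_{t<j}e^{\theta(D_t-m)(a_t)}$$

is a martingale of mean one, with $M_{j+1}\le BM_j$.

If $X_\tau\ge x$, then $\tau\ge1$ and $M_\tau\le BM_{\tau-1}\le Be^{\theta x}$. Otherwise $M_\tau=M_T\le e^{\theta(x-T\zeta)}$. Optional stopping gives

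$$1\le Be^{\theta x}\Pr[X_\tau\ge x]+e^{\theta(x-T\zeta)},$$

which rearranges to the claim. ∎

### C.2 Few Perturbations Suffice

Let $g_n(\theta)$ be the supremum of $\Omega^*(m_\theta(\nu))$ over uniform distributions $\nu$ on $n$ points of $\mathcal R$, with repetitions allowed. It is nonnegative and nondecreasing in $\theta$. For such $\nu$, Lemma 1 applies with $B=n$.

**Lemma 2.** *For $n\ge4$ and $\theta>0$,*

$$g_n(\theta)\ \ge\ \min\Big\{\frac{g(\theta/2)}5,\ \frac{\log n}{2\theta}\Big\}.$$

*Proof.* Put $\zeta=g_n(\theta)$, $\eta=\theta\zeta/\log n$ and $q=1+\eta$. We may assume $\eta\le1/2$, and must show $g(\theta/2)\le5\zeta$.

*Step 1: weights that are powers of $n$.* By the definition of $\zeta$, we have $n^{-q}\sum_ik_i\in\mathcal K$ for any $n$ elements $k_i\in\mathcal K$. By downward closure, the same holds for any nonempty shorter list.

Let finitely many integers $\ell_i\ge1$ satisfy $\sum_in^{-\ell_i}\le1$. By Kraft's theorem, they are the leaf depths of a rooted tree with at most $n$ children per node. Label leaf $i$ by $k_i\in\mathcal K$. Label each internal node by $n^{-q}$ times the sum of its children's labels. Every label lies in $\mathcal K$, so at the root

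$$\sum_in^{-q\ell_i}k_i\in\mathcal K. \tag{11}$$

Passing to limits of partial sums extends (11) to countable families.

*Step 2: arbitrary weights.* Expand $w\in(0,1)$ in base $n$ as $w=\sum_{\ell\ge1}b_\ell n^{-\ell}$. Let $J$ equal $\ell$ with probability $b_\ell n^{-\ell}/w$. Put $y=\log_n(1/w)$ and $z=\lceil y\rceil-y\in[0,1)$. Since $\Pr[J>j]\le\min\{1,n^{y-j}\}$,

$$
\mathbb EJ\le\lceil y\rceil+\frac n{n-1}\,n^{-z}\le y+z+2^{1-z}\le y+2.
$$

Jensen's inequality then gives

$$
\sum_\ell b_\ell n^{-q\ell}=w\,\mathbb E\,n^{-\eta J}\ge w\,n^{-\eta(y+2)}=w^qe^{-2\theta\zeta}.
$$

Now let $w_1,w_2,\ldots\in(0,1)$ sum to one, with digits $b_{i\ell}$, and let $D_i\in\mathcal R$. Apply (11) with $b_{i\ell}$ copies of $e^{\theta D_i}$ at depth $\ell$. This yields

$$
\Omega^*\Big(\frac1\theta\log\sum_iw_i^q\,e^{\theta D_i}\Big)\le2\zeta. \tag{12}
$$

*Step 3: a formula for stable sums.* Let $U_1<U_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$. Let $Y_i$ be i.i.d. positive marks, independent of the process and taking finitely many values. For $s\in(0,1)$, put $S=\sum_iU_i^{-1/s}Y_i$. Campbell's formula (Kingman, 1993) gives

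$$
\mathbb Ee^{-\lambda S}=\exp\Big(-\mathbb E\int_0^\infty\big(1-e^{-\lambda Yv^{-1/s}}\big)\,dv\Big)=e^{-C\lambda^s},
\qquad C=\Gamma(1-s)\,\mathbb EY^s.
$$

So if $W$ is an independent standard exponential variable, then $C(W/S)^s$ is also standard exponential. The logarithm of such a variable is integrable with mean $-\kappa$, where $\kappa$ is Euler's constant. Hence $\log S$ is integrable, and

$$
\mathbb E\log S=\frac1s\Big[\log\mathbb EY^s+\log\Gamma(1-s)+\kappa(1-s)\Big]. \tag{13}
$$

*Step 4: averaging.* Fix a finitely supported $\nu$ on $\mathcal R$. Take independent marks $D_i\sim\nu$ and weights $w_i=U_i^{-2/q}/\sum_jU_j^{-2/q}$. Then

$$\sum_iw_i^qe^{\theta D_i}=\frac{\sum_iU_i^{-2}e^{\theta D_i}}{\big(\sum_jU_j^{-2/q}\big)^q}.$$

Apply (13) with $s=1/2$ to each coordinate of the numerator, and with $s=q/2\le3/4$ to the sum in the denominator. We obtain

$$
\mathbb E\Big[\frac1\theta\log\sum_iw_i^qe^{\theta D_i}\Big]=m_{\theta/2}(\nu)-\frac{\chi(\eta)}\theta,
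\qquad
\chi(\eta)=2\log\frac{\Gamma(\frac{1-\eta}2)}{\Gamma(\frac12)}-\kappa\eta.
$$

The function $\chi$ is convex, with $\chi(0)=0$ and $\chi(\frac12)<2\log(3.63/1.77)<\frac32$. Thus $\chi(\eta)\le3\eta$. By (12) and the convexity of $\Omega^*$,

$$\Omega^*(m_{\theta/2}(\nu))\le2\zeta+\frac{3\zeta}{\log n}\le5\zeta.$$

Taking the supremum over $\nu$ completes the proof. ∎

### C.3 Proof of Part (a)

Theorem 1(b) gives $\varepsilon_*\le\Psi(c)$ for every $\delta\in(0,1)$.

For the lower bound, assume $\Psi=\Psi(c)>0$. Put $L=\log(1/\delta)$ and $n=\lfloor\delta^{-1/2}\rfloor\ge4$. Since $L/2<\log(n+1)\le\frac{\log5}{\log4}\log n$,

$$\tfrac25L<\log n\le\tfrac12L.$$

Let $\lambda=5c/\Psi$. The definition of $\Psi$ gives $g(\lambda/2)\ge\Psi-2c/\lambda=3\Psi/5$. By Lemma 2,

$$\lambda g_n(\lambda)\ge\min\{\tfrac35c,\ \tfrac12\log n\}.$$

Take $u=1/2$ in Lemma 1, so that $T\ge1$ and $Tc\ge L/2$. Then $T\lambda g_n(\lambda)\ge\frac12\log n$. For $\theta=2\lambda$, monotonicity gives $T\theta g_n(\theta)\ge\log n$.

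Set $x=L/(5\theta)$, so that $\theta x<\frac12\log n$. Then

$$
\frac{e^{-\theta x}-e^{-\theta Tg_n(\theta)}}n>\frac{\sqrt n-1}{n^2}\ge\frac1{n^2}\ge\delta.
$$

Apply Lemma 1 to an $n$-point distribution whose value is close enough to $g_n(\theta)$ to preserve the strict inequality. Every policy then has, with probability greater than $\delta$,

$$(1-\gamma)Z\le-\frac{(1-\gamma)x}2=-\frac c{10\,\theta}=-\frac\Psi{100}.\qquad∎$$

### C.4 Proof of Part (b)

For every finite $\theta\in(0,\theta_*]$ we have $\varepsilon_*\le\Psi(c)\le c/\theta$. This proves the upper bound.

For the lower bound, assume $\theta_*<\infty$ and fix $\theta>\theta_*$. Since $g(\theta)>0$, the set $\mathcal K$ is not convex. So there is a segment $(k_v)_{v\in[0,1]}$ with endpoints in $\mathcal K$ on which $\phi(v)=\Omega^*(\frac1\theta\log k_v)$ is somewhere positive. Let $v_0\in(0,1)$ be the smallest maximizer of $\phi$. For small $\xi>0$, let $\nu$ be uniform on

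$$d_\pm=\tfrac1\theta\log k_{v_0\pm\xi}-\phi(v_0\pm\xi)\in\mathcal R.$$

We have $\phi(v_0+\xi)\le\phi(v_0)$ and $\phi(v_0-\xi)<\phi(v_0)$. Hence $m_\theta(\nu)>\frac1\theta\log k_{v_0}-\phi(v_0)$ in every coordinate, and so $\zeta=\Omega^*(m_\theta(\nu))>0$. As $\xi\to0$ we have $d_+-d_-\to0$, so $B$ in Lemma 1 can be taken arbitrarily close to $1$.

Fix such a $\nu$ with $B\delta<1$. Fix also $u\in(0,1)$ and $0<x<\frac1\theta\log\frac1{B\delta}$. As $\gamma\to1$ we have $T\to\infty$, and the bound in Lemma 1 tends to $e^{-\theta x}/B>\delta$. Therefore

$$\liminf_{\gamma\to1}\frac{\varepsilon_*(\gamma,\delta)}{1-\gamma}\ge ux.$$

Let $x$ increase to its upper limit, and then let $u\to1$, $B\to1$ and $\theta\downarrow\theta_*$. ∎

## D Proof of Theorem 3

The maps $\mathcal E_\theta$ and $\Omega_\theta^*$ are 1-Lipschitz in the supremum norm, and $\Omega_\theta^*(0)$ is bounded uniformly in $\theta$. The recursion is therefore a $\gamma$-contraction on bounded sequences, and has a unique bounded solution.

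For any $\lambda>0$, $Q$ and $\pi$, with $v=\Omega^*_\lambda(Q)$,

$$
\sup_{d\in\mathcal R}\big\langle\pi,e^{\lambda(v-Q+d)}\big\rangle\ \ge\ \big\langle\pi,e^{\lambda(v-Q+d^\lambda_\pi)}\big\rangle\ \ge\ 1. \tag{14}
$$

The first inequality holds because a linear functional has the same supremum on $\mathcal K$ as on $\bar{\mathcal K}$. The second follows from Jensen's inequality and $v\ge\langle\pi,Q\rangle-\Omega_\lambda(\pi)$. By Proposition 2, both are equalities when $\pi$ is greedy.

Let

$$Y_T=\sum_{t<T}\gamma^t\big(r(s_t,a_t)-d_t(a_t)\big)+\gamma^TV_T(s_T).$$

Conditionally on everything that precedes the draw of $a_t$,

$$
\mathbb E\,e^{-\theta Y_{t+1}}=e^{-\theta Y_t}\,\big\langle\pi_t,\ e^{\theta_t(V_t(s_t)-Q_t(s_t,\cdot)+d_t)}\big\rangle. \tag{15}
$$

The variables $Y_T$ are uniformly bounded below and converge to $Z$. So $\mathbb Ee^{-\theta Y_T}\to\mathbb Ee^{-\theta Z}$ by bounded convergence.

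For a greedy policy, the last factor in (15) is at most $1$. Hence $\mathcal E_\theta[Z]\ge\mathcal E_\theta[V_0(s_0)]$ against every adversary. For any policy and any $\xi>0$, (14) lets the adversary make that factor at least $e^{-\xi2^{-t}}$. Then $\mathcal E_\theta[Z]\le\mathcal E_\theta[V_0(s_0)]+2\xi/\theta$. This proves that the outer terms of (9) are equal.

The same computation applies with $d_t$ replaced by $d^{\theta_t}_{\pi_t}$, which is also at most $\max\Omega$. The factor in (15) is then at least $1$, with equality for a greedy policy. This identifies the middle term.

If $\theta\le\theta_*$, then $\Omega_{\theta_t}=\Omega$ for all $t$. If $\theta>\theta_*$, choose $r=m_\theta(\nu)$ with $\Omega^*(r)>0$. By the definition of the hull, $\Omega_\theta^*(r)\le0$. In the one-state MDP with this reward,

$$V_0=\sum_{t\ge0}\gamma^t\,\Omega^*_{\theta_t}(r)<\frac{\Omega^*(r)}{1-\gamma}.$$

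The right side is the value that the recursion gives with $\Omega$. ∎

## E Proof of Proposition 3

**(a)** Here $\Omega+H/\theta$ is a linear function plus $(1/\theta-1/\beta)H$, so $\theta_*=\beta$. For $\theta>\beta$, its concave envelope is the linear part. Thus $g(\theta)=(1/\beta-1/\theta)_+\log|\mathcal A|$. The infimum in (4) is reached at $\theta=\beta$ or as $\theta\to\infty$, which gives the formula.

**(b)** The second derivative of $\theta\Omega+H$ at $\pi$ in a direction $v$ is

$$\sum_a\frac{v(a)^2}{\pi(a)}\Big[\frac\theta\beta\Big(\frac{\pi(a)}{\pi_0(a)}\Big)^{\alpha-1}-1\Big].$$

Every bracket is nonpositive if $\theta\le\beta p^{\alpha-1}$. For the converse, take an edge of $\Delta$ incident to an action with $\pi_0(a)=p$. At its midpoint, with $v=(1,-1)$ along the edge, concavity requires $2\frac\theta\beta(2p)^{1-\alpha}\le4$.

**(c)** Write $k=k_\alpha$. We have $f(0)=f(1)=f'(1)=0$ and $f''(u)=1/u-\alpha u^{\alpha-2}$, which is positive for $u\ge1$. The inequality $e^y>1+y$ at $y=(\alpha-1)\log u$ shows that $f(u)>0$ for $u\notin\{0,1\}$.

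Parametrize $\theta=\alpha\beta\rho^{1-\alpha}$ with $\rho>0$. Then

$$
F:=\theta\Omega+H=\text{affine}-\sum_a\rho\pi_0(a)\,f\Big(\frac{\pi(a)}{\rho\pi_0(a)}\Big),
\qquad
\theta g(\theta)=\max\,(\operatorname{cav}F-F).
$$

The function $f\cdot\mathbf 1_{[1,\infty)}$ is convex and lies between $f-k$ and $f$. Substituting it for $f$ gives a concave majorant of $F$ that exceeds $F$ by at most $\rho k$. So $\theta g(\theta)\le\rho k$.

For the reverse bound, let $\rho\le\min\{\frac12,2k\}$. Choose $b$ with $\sigma=1-\pi_0(b)\ge\frac12$. For $u\in[0,1]$, define

$$\pi^u(a)=u\rho\pi_0(a)\quad(a\ne b),\qquad \pi^u(b)=1-u\rho\sigma\ge\tfrac12.$$

Let $u_0$ maximize $f$ on $[0,1]$, and consider the gain $u_0F(\pi^1)+(1-u_0)F(\pi^0)-F(\pi^{u_0})$.

The terms with $a\ne b$ contribute exactly $\rho\sigma k$. The term for $b$ has second derivative at least $-1/\pi(b)\ge-2$ in $\pi(b)$. It therefore contributes at least $-u_0(1-u_0)\rho^2\sigma^2$. Hence

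$$\theta g(\theta)\ge\rho\sigma\Big(k-\frac\rho4\Big)\ge\frac{\rho k}4.$$

In particular, $\theta_*=0$.

Now take $\rho=c/k$. Then $c/\theta=k^{1-\alpha}c^\alpha/(\alpha\beta)$ and $c/(4\theta)\le g(\theta)\le c/\theta$. Since $g$ is nondecreasing,

$$\min\{g(\theta),c/\theta\}\le\Psi(c)\le g(\theta)+c/\theta,$$

which gives both bounds.

**(d)** For $\alpha\le0$ we have $\Omega\ge0$, and $\Omega(\pi)\to\infty$ uniformly as any one coordinate $\pi(b)\to0$. At $\alpha=0$, (3) is read as $\frac1\beta\mathrm{KL}(\pi_0\|\pi)$.

Let $b$ be the agent's least likely action at time $0$, and let $M'>0$. Choose $\xi>0$ such that $\Omega(\pi)\ge M'$ whenever $\pi(b)<\xi$. Set $d(a)=M'$ for $a\ne b$, and $d(b)=-M'/\xi$. Then $\langle\pi,d\rangle\le M'$ for all $\pi$, and $\langle\pi,d\rangle\le0$ when $\pi(b)\ge\xi$. So $d\in\mathcal R$.

The adversary plays $d$ at time $0$ and the zero perturbation afterwards. With probability at least $1-1/|\mathcal A|$ we have $a_0\ne b$, and then $Z\le\max r/(1-\gamma)-M'$. Taking $M'$ large enough proves the claim. ∎
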